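# Adapting to Every Weighting of the Past under Unknown Distribution Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe one independent sample from each of $T$ drifting distributions and want to learn a family of functions with respect to the last one. Mazzetto and Upfal showed that, knowing nothing about the drift, one can do about as well as the best *window* of recent samples. We show that one can do about as well as the best *weighting* of the samples. The comparison covers all nonnegative weights, however irregular, and all signed weights of bounded $\ell_1$ norm, each charged for its bias over a recent horizon. The complexity and drift terms lose only a constant factor. The confidence term acquires the square root of a logarithm, which we prove necessary. A guarded version of the algorithm also keeps the window guarantee on every input. For binary classification, we obtain vanishing error on sequences where the window bound is constant, and near-minimax error for all convex drift models that tolerate misspecification. The main tool is a concentration inequality for triple convolutions, proved with additive combinatorics.

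## 1 Introduction

Training data are often collected over a long period, while the process that generates them keeps changing. A learner that must perform well now has to decide how much to trust each old observation. The classical answer is to keep the last $r$ samples and discard the rest (Bartlett, 1992; Long, 1998; Mohri and Muñoz Medina, 2012). For VC dimension $\nu$ and drift at most $\Delta$ per step, the best $r$ gives error $O((\nu\Delta)^{1/3})$. Mazzetto and Upfal (2023) showed how to choose $r$ from the data, at the cost of an iterated logarithm.

A window treats age as the only sign of relevance. If the distribution is periodic, the useful samples are spread thinly over the whole history, and the window bound can remain constant however much data we collect. Suitable weights would solve this problem, but there are exponentially many essentially different weightings. A data-dependent choice among them can simply select the samples with the most misleading noise.

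This paper gives an algorithm that competes with all of these weightings. Its statistical price is that of a union bound over polynomially many candidates. The closest earlier results concern a scalar signal in Gaussian noise, and their price grows polynomially with the sparsity of the weights (Juditsky and Nemirovski, 2009; Harchaoui et al., 2015; Ostrovsky et al., 2016). For weights of bounded $\ell_1$ norm we remove this factor, uniformly over a family of functions. The improvement is statistical: we do not claim polynomial running time.

## 2 Preliminary

Let $Z_1,\dots,Z_T$ be independent, with $Z_t\sim P_t$, and let $\mathcal F$ be a family of real functions. For a signed measure $\mu$, put $\|\mu\|=\sup_{f\in\mathcal F}|\mu(f)|$. We seek an estimate $\hat P$ with small $\|\hat P-P_T\|$. Suprema and selections are assumed measurable. The letter $C$ denotes an absolute constant that may change between occurrences. An integer is *dyadic* if it belongs to $\{1,2,4,\dots\}$.

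We index by lag. Let $x_t=P_{T-t}$, let $y_t$ be the point mass at $Z_{T-t}$, and let $\xi_t=y_t-x_t$. The averages over the lags $0\le t<r$ are $\bar x_r$ and $\bar y_r$. A finitely supported real vector $a=(a_t)_{t\ge0}$ acts on sequences by
$$(ax)_s=\sum_t a_tx_{s+t}.$$
Products and powers of such vectors are convolutions, and $1$ is the unit mass at lag $0$. Thus $a(bx)=(ab)x=b(ax)$. The weighted empirical measure $(wy)_0$ satisfies
$$\|(wy)_0-x_0\|\le\underbrace{\|(w\xi)_0\|}_{\text{statistical error}}+\underbrace{\|(wx)_0-x_0\|}_{\text{drift error}}.$$

### 2.1 Statistical Error

**Assumption 1 (Uniform convergence).** There are known constants $C_1,C_2$ with the following property. For any $r\ge1$ independent samples with arbitrary distributions, $\mathbb E\|\bar y_r-\bar x_r\|\le C_1/\sqrt r$. Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\|\bar y_r-\bar x_r\|\le\big(C_1+C_2\sqrt{\ln(1/\delta)}\big)/\sqrt r .$$

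Mazzetto and Upfal state this assumption only for the sequence at hand. We use its distribution-free form, which holds in both of their applications. In this form it also controls weighted averages.

**Lemma 1.** Under Assumption 1, the range of each $f\in\mathcal F$ lies in an interval of length $\sqrt2C_2$. For each fixed $a\in\mathbb R^T$, with probability at least $1-\delta$,
$$\|(a\xi)_0\|\le\|a\|_2\big(3C_1+C_2\sqrt{\ln(1/\delta)}\big).$$

All omitted proofs are in Appendix A. Fix $\delta\in(0,1/2]$ and set
$$S(r)=\frac{3C_1+C_2\sqrt{\ln(16\log_2^2(2r)/\delta)}}{\sqrt r}.$$
On $[1,\infty)$, the function $S(r)$ is nonincreasing and $\sqrt r\,S(r)$ is nondecreasing. The main theorem of Mazzetto and Upfal guarantees error $O(B_{\rm win})$ with probability $1-\delta$, where
$$B_{\rm win}=\min_{r\le T}\Big[S(r)+\max_{t<r}\|x_t-x_0\|\Big].$$

### 2.2 Quantifying the Drift Error of a Weighting

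For weights $w\in\mathbb R^H$ on the lags $0,\dots,H-1$, where $7H\le T$, define
$$\Delta_H(w)=\max_{0\le s<6H}\|x_s-(wx)_s\|.$$
This is the largest bias of $w$ over a recent horizon. It can be zero even when consecutive distributions are far apart.

The algorithm has two design parameters. The first is a dyadic bound $L$ on the $\ell_1$ norm of the weights; $L=1$ allows all nonnegative weights. The second is an integer *span* $H(n)$, the number of lags over which an effective sample of size $n$ may be spread. A dyadic $n$ is *admissible* if $n\le H(n)\le T/7$. For admissible $n$, let
$$\mathcal W_n=\Big\{w\in\mathbb R^{H(n)}:\ \sum_tw_t=1,\ \|w\|_1\le L,\ \|w\|_2^2\le\tfrac1n\Big\},$$
$$\varepsilon(n)=\frac{C_1+C_2\sqrt{\ln(2H(n)/\delta)}}{\sqrt n},\qquad D(n)=\max_{\text{admissible }m\le n}\ \min_{w\in\mathcal W_m}\Delta_{H(m)}(w).$$

We also measure whether the present is an outlier among the recent distributions:
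$$\sigma(r)=\sup_{f\in\mathcal F}\Big(\frac1r\sum_{t<r}\big(x_t(f)-\bar x_r(f)\big)^2\Big)^{1/2},\qquad \Psi(n)=\max_{\text{dyadic }r\le n}\big(\|x_0-\bar x_r\|-L\sigma(r)-LS(r)\big)_+ .$$
Thus $\Psi$ vanishes unless $P_T$ is more than $L$ standard deviations from a recent average. The algorithm knows neither $D$ nor $\Psi$.

## 3 Main Result

Our algorithm has a *plain* mode and a *guarded* mode. Minima over $n$ range over admissible values, and $O_L$ hides a factor of at most $CL^9$.

**Theorem 2.** Let Assumption 1 hold. With probability at least $1-\delta$, the output of Algorithm 1 in guarded mode satisfies
$$\|\hat P-P_T\|=O_L\Big(\min\Big\{B_{\rm win},\ \min_n\big[\varepsilon(n)+D(n)+\Psi(n)\big]\Big\}\Big).$$
In plain mode, with the same probability,
$$\|\hat P-P_T\|=O_L\Big(\min_n\big[\varepsilon(n)+D(n)\big]\Big).$$

For fixed $L$ and any span, the guarded bound is never worse than the window bound by more than a constant. Two choices of span show what is gained. A constant span lets us compete with all weights at once.

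**Corollary 3.** Let $H(n)=H\le T/7$ for all $n$, and define
$$B_{\rm all}=\min_{w\in\mathbb R^H:\ \sum_tw_t=1,\ \|w\|_1\le L}\Big[\|w\|_2\Big(C_1+C_2\sqrt{\ln(2H/\delta)}\Big)+\Delta_H(w)\Big].$$
With probability at least $1-\delta$, the error is $O_L(B_{\rm all})$ in plain mode and $O_L(\min\{B_{\rm win},B_{\rm all}+\Psi(H)\})$ in guarded mode.

Compare this with Lemma 1 for a single $w$ given in advance. Up to constants, the entire cost of not knowing $w$ is that $\ln(1/\delta)$ becomes $\ln(2H/\delta)$. Theorem 10 below shows that neither this logarithm nor the term $\Psi$ can be dropped.

A span proportional to $n$ needs no choice of horizon, and it removes $\Psi$.

**Corollary 4.** Let $H(n)=L^2n$. With probability at least $1-\delta$, the error in guarded mode is
$$O_L\Big(\min\Big\{B_{\rm win},\ \min_n[\varepsilon(n)+D(n)]\Big\}\Big).$$

## 4 Algorithm

We begin with the idea. The statistical error is not small uniformly over $\mathcal W_n$, because $w$ can concentrate on the samples with the largest noise. We therefore replace $w$ by its third convolution power. This costs little bias, since $1-w^3=(1+w+w^2)(1-w)$. Our main technical result says that $w^3$ can no longer fit the noise.

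Fix $I\subseteq\{0,\dots,7H-1\}$, with $7H\le T$. Let $\xi^I$ equal $\xi$ on $I$ and zero elsewhere, and put
$$N(a)=\max_{s\ge0}\|(a\xi^I)_s\|.$$
This is a seminorm, and $N(ab)\le\|b\|_1N(a)$.

**Proposition 5.** Let $1\le n\le H$ and $\mathcal B=\{w\in\mathbb R^H:\|w\|_1\le1,\ \|w\|_2^2\le1/n\}$. With probability at least $1-\delta$,
$$\sup_{w\in\mathcal B}N(w^3)\le C\,\frac{C_1+C_2\sqrt{\ln(2H/\delta)}}{\sqrt n}.$$

We use this to forecast the last $r$ distributions *without looking at their samples*. Let $n\ge6L^4r$ be admissible. For $u\in\mathcal W_n$, define a sequence $y^u$ by
$$y^u_s=y_s\quad(s\ge r),\qquad y^u_s=(u^3y^u)_s\quad(s<r).\tag{1}$$
We have $\|u^3\|_\infty\le\|u\|_2^2\|u\|_1\le L/n<1$, so these equations can be solved uniquely in the order $s=r-1,\dots,0$. Choose $u\in\mathcal W_n$ to minimize
$$\operatorname{score}(u)=\max_{v\in\mathcal W_n}\ \max_{s<r}\big\|\big(v^3(1-u^3)y^u\big)_s\big\|.\tag{2}$$
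The minimum exists by compactness and continuity. The forecasts are $\tilde x_s=y^u_s$ for $s<r$. They depend only on the samples at lags $t\ge r$.

**Proposition 6.** There is an absolute constant $C_0\ge1$ such that, with probability at least $1-\delta/(8r)$,
$$\max_{s<r}\|\tilde x_s-x_s\|\le C_0L^6\big(\varepsilon(n)+D(n)\big).$$

The guard spends the $r$ unused samples on one test: did the movement predicted by the forecasts occur? It uses the contrasts
$$\mathcal G_r=\Big\{g\in\mathbb R^r:\ \sum_tg_t=0,\ \|g\|_2\le r^{-1/2}\Big\},$$
for which $\sigma(r)=\max_{g\in\mathcal G_r}\|(gx)_0\|$. Running a single test per window is what preserves the iterated logarithm in $B_{\rm win}$.

Let $n(r)$ be the smallest admissible $n\ge6L^4r$ with $\varepsilon(n)\le S(r)$, if there is one. Let $K=10C_0L^7$.

> **Algorithm 1: Adaptive Weighting under Drift**
>
> 1. For each dyadic $r\le T$, set $\hat P_r\gets\bar y_r$.
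> 2. For each dyadic $r\ge2$ for which $n(r)$ exists, compute $\tilde x_0,\dots,\tilde x_{r-1}$ from (1) and (2) with $n=n(r)$.
>    - *Plain mode:* set $\hat P_r\gets\tilde x_0$.
>    - *Guarded mode:* choose $g\in\mathcal G_r$ maximizing $\|(g\tilde x)_0\|$. If $\|(gy)_0\|>2S(r)$, set $\hat P_r\gets\tilde x_0$.
> 3. Let $\hat r$ be the largest dyadic $r\le T$ such that $\|\hat P_r-\hat P_q\|\le2KS(q)$ for all dyadic $q\le r$. Return $\hat P=\hat P_{\hat r}$.

The output is a weighted empirical measure of total mass one. Call $r$ *accurate* if $\|\hat P_r-x_0\|\le KS(r)$.

**Proposition 7.** With probability at least $1-\delta$, the value $r=1$ is accurate, and so is every dyadic $2\le r\le T$ that satisfies either condition below.

1. The mode is guarded and $\max_{t<r}\|x_t-x_0\|\le S(r)$.
2. The value $n(r)$ exists, $D(n(r))\le S(r)$, and, if the mode is guarded, $\Psi(r)\le S(r)$.

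*Proof of Theorem 2.* Work on the event of Proposition 7. Suppose that $r^*\le T$ is dyadic and all dyadic $r\le r^*$ are accurate. Since $S$ is nonincreasing, $r^*$ passes the comparison in step 3. Hence $\hat r\ge r^*$, and
$$\|\hat P-x_0\|\le\|\hat P_{\hat r}-\hat P_{r^*}\|+\|\hat P_{r^*}-x_0\|\le3KS(r^*).\tag{3}$$
We apply (3) twice.

*The window bound.* In guarded mode, let $r^*$ be the largest dyadic $r\le T$ with $\max_{t<r}\|x_t-x_0\|\le S(r)$. All smaller dyadic values satisfy this too, so (3) applies. Take any $q\le T$. If $q<2r^*$, then $S(q)\ge S(2r^*)$. If $q\ge2r^*$, maximality gives $\max_{t<q}\|x_t-x_0\|>S(2r^*)$. Thus $B_{\rm win}\ge S(2r^*)\ge S(r^*)/\sqrt2$.

*The weighted bound.* Fix an admissible $n$. Let $E=\varepsilon(n)+D(n)$, adding $\Psi(n)$ in guarded mode. Let $r^*$ be the largest dyadic $r$ with $6L^4r\le n$ and $S(r)\ge E$, or $r^*=1$ if there is none. For dyadic $2\le r\le r^*$, the value $n(r)$ exists and is at most $n$. As $D$ and $\Psi$ are nondecreasing, condition 2 holds, so (3) applies.

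By maximality, either $S(2r^*)<E$ or $12L^4r^*>n$. In the first case $S(r^*)\le\sqrt2E$. In the second,
$$S(r^*)\le\sqrt{n/r^*}\,S(n)\le CL^2\varepsilon(n),$$
because $r^*\le n\le H(n)$. In both cases the error is at most $CL^9E$. ∎

## 5 Binary Classification with Distribution Drift

Let $\mathcal H$ be a class of binary classifiers with VC dimension $\nu\ge1$, and let $\mathcal F$ consist of the losses $f_h(X,Y)=\mathbf 1\{h(X)\ne Y\}$. Assumption 1 holds with $C_1=O(\sqrt\nu)$ and $C_2=O(1)$. Let $\hat h$ minimize $\hat P(f_h)$. Its excess risk under $P_T$ is at most $2\|\hat P-P_T\|$, which gives the following result.

**Theorem 8.** The bounds of Theorem 2 and Corollaries 3 and 4 hold for $P_T(f_{\hat h})-\inf_hP_T(f_h)$, with $C_1=O(\sqrt\nu)$ and $C_2=O(1)$.

We compare this with the window bound in three examples, for constant $\delta$. The first two use plain mode with $L=1$ and $H=\lfloor T/7\rfloor$.

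*Periodic drift.* Suppose $P_t$ has an unknown period $p\le H$ and is otherwise arbitrary. Uniform weights on the multiples of $p$ have $\Delta_H(w)=0$ and $\|w\|_2^2\le p/H$. The excess risk is $O(\sqrt{p(\nu+\log T)/T})$, even when $p$ grows with $T$.

*Recurrence without a period.* Suppose $P_t=Q(t\alpha)$, where $Q$ is 1-Lipschitz from $(\mathbb R/\mathbb Z)^d$, with the maximum metric, to $\|\cdot\|$. None of $d,\alpha,Q$ is known. By pigeonhole, for each integer $k\ge1$, at least $H/k^d$ lags $t<H$ have $t\alpha$ within $1/k$ of zero. Uniform weights on these lags have $\Delta_H(w)\le1/k$. Optimizing $k$ gives excess risk
$$O\Big(\big((\nu+\log T)/T\big)^{1/(d+2)}\Big).$$

In both examples $B_{\rm win}\ge\min\{S(1),\|P_T-P_{T-1}\|\}$, which need not tend to zero. Guarded mode with any constant $L$ attains the same rates when $\Psi(H)=0$. This holds, for instance, if $\sigma(r)\ge1/L$ for all dyadic $2\le r\le H$.

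*Smooth drift.* Suppose the first and second differences of $P_t$ have norm at most $\Delta$ and $\Delta^2$. If $P_t$ moves steadily at speed $\Delta$, then $B_{\rm win}$ has order $(\nu\Delta)^{1/3}$. Apply Corollary 4 with $L=8$. If $u$ is uniform on the first $9n$ lags, then $w=2u-u^2\in\mathcal W_n$ and $1-w=(1-u)^2$, so $D(n)=O(n^2\Delta^2)$. For large $T$, the excess risk improves to $O(((\nu+\log(1/\Delta))\Delta)^{2/5})$.

We next compare the algorithm with a learner that is told how the distribution drifts. A *drift model* is a nonempty closed convex set $\mathcal K=-\mathcal K\subseteq\mathbb R^H$ that is invariant under adding constant vectors. Given a tolerance $\tau>0$, put $\mathcal K_\tau=\mathcal K+[-\tau,\tau]^H$. A block $x_s,\dots,x_{s+H-1}$ *fits* if $(x_{s+t}(f))_{t<H}\in\mathcal K_\tau$ for every $f\in\mathcal F$.

Let $R$ be the minimax expected excess risk under $x_0$ for a learner that knows $\mathcal K$ and $\tau$, and sees one sample from each distribution of a fitting block $x_0,\dots,x_{H-1}$.

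**Theorem 9.** Suppose $L\ge3+4R/\tau$ and every block among the last $7H$ distributions fits. In plain mode with constant span $H$, with probability at least $1-\delta$, the excess risk of $\hat h$ is
$$O_L\Big(R\sqrt{1+\ln(2H/\delta)/\nu}\Big).$$

Thus, once $\nu\ge\ln(2H/\delta)$, one algorithm using $7H$ samples matches the minimax error from $H$ samples up to a constant. It does so for every drift model whose tolerance is at least a constant fraction of that error.

Finally, the two extra terms in Corollary 3 are needed even to estimate the risk of one classifier.

**Theorem 10.** Let $\mathcal F$ consist of the identity function on $\{0,1\}$, with $C_1=C_2=1$. Let $T=7H$, with $H$ sufficiently large, and fix any estimator.

(a) For every integer $n$ with $\ln H\le n\le H/3$, there are a sequence of distributions and weights $w\in\mathbb R^H$ with
$$\sum_tw_t=1,\qquad\|w\|_1\le2,\qquad\|w\|_2^2\le1/n,\qquad\Delta_H(w)=0,$$
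such that the error is at least $\frac1{52}\sqrt{\ln H/n}$ with probability at least $1/4$.

(b) If $H$ is a square, there is a sequence with $\min\{B_{\rm win},B_{\rm all}\}=O(T^{-1/4}\sqrt{\ln(T/\delta)})$ on which the error is at least $1/4$ with probability at least $1/4$.

## 6 Linear Regression with Squared Loss

Let features and coefficient vectors lie in the Euclidean unit ball, and let labels lie in $[-1,1]$. The squared losses satisfy Assumption 1 with $C_1,C_2=O(1)$ (Mazzetto and Upfal, 2023, Section 6). As in Theorem 8, all bounds of Section 3 hold for the excess risk of a predictor that minimizes the loss under $\hat P$. For example, an unknown period $p$ gives excess risk $O(\sqrt{p\ln(T/\delta)/T})$ in any dimension.

## 7 Related Work

Several papers refine adaptive window selection. Mazzetto (2024) obtains distribution-dependent statistical errors for discrete distributions. Huang and Wang (2023) treat stochastic optimization, and Han et al. (2024) treat model assessment. Their benchmark is still a window. Baby et al. (2025) obtain bounds in terms of sparsity in a wavelet basis fixed in advance. For scalar signals, adaptation to smoothness as in our third example is classical (Goldenshluger and Nemirovski, 1997).

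General weights appear in Kuznetsov and Mohri (2020) and Awasthi et al. (2023), whose selection rules rely on a recent window close to the target or on samples from the target. Brock and Nagler (2026a) prove bounds that hold uniformly over a class of weights and depend on its complexity. Brock and Nagler (2026b) leave data-driven selection as a separate question.

The closest work is on adaptive filtering. Juditsky and Nemirovski (2009) and Harchaoui et al. (2015) compete with a filter whose bias is small throughout a neighborhood. We take from them both this kind of benchmark and the idea of convolving a filter with itself. With $\rho=\sqrt H\|w\|_2$, their pointwise price of adaptation is $O(\rho^3\sqrt{\ln H})$. Ostrovsky et al. (2016) obtain $O(\rho^2\sqrt{\ln H})$ under an additional subspace assumption, and Ostrovskii (2024) gives near-optimal mean-square bounds for solutions of linear recurrences. Unlike ours, these estimators solve convex programs. Without an $\ell_1$ restriction, a price of order $\rho\sqrt{\ln H}$ can be unavoidable (Harchaoui et al., 2015). Corollary 3 shows that bounded $\ell_1$ norm removes the dependence on $\rho$.

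Step 3 of our algorithm is the method of Lepski (1990), and (2) adapts the comparison of commuting estimators of Goldenshluger and Lepski (2008). Chaining with Fourier nets appears in Krahmer et al. (2014). Green (2005) and Alon and Pham (2025) use short descriptions of additively structured sets to study random Cayley graphs. Other borrowed arguments are credited where they are used.

## 8 Conclusion, Limitations and Future Directions

Adaptation to unknown drift extends from windows to all weightings of bounded $\ell_1$ norm, at an optimal logarithmic price. Several limitations remain. Problem (2) is nonconvex, and we know no efficient method for it. The constants inherited from additive combinatorics are large, and we have not optimized the power of $L$. The span is chosen in advance; Theorem 10(b) shows that short windows and long sparse weightings can conflict. Our statistical error is also distribution-free, and a version based on empirical Rademacher complexity would be of interest.

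## Appendix A: Deferred Proofs

*Proof of Lemma 1.* Fix $f,z,z'$ and put $d=|f(z)-f(z')|$. Apply Assumption 1 to uniform samples from $\{z,z'\}$ and let $r\to\infty$. For a standard Gaussian $\zeta$, the central limit theorem gives
$$\Pr\big(d|\zeta|/2>C_1+C_2\sqrt s\big)\le e^{-s}\qquad\text{for all }s>0.$$
Comparing with the Gaussian tail as $s\to\infty$ yields $d\le\sqrt2C_2$.

Next we use the Gaussian argument by which equal-norm type 2 implies type 2, due to Pisier (see James, 1978). Fix pairs $z_t,z'_t$, and let $m_t$ be half the difference of their point masses. Draw $k_t=\lfloor ka_t^2\rfloor$ uniform samples from the $t$-th pair. For independent random signs $\epsilon_{t,i}$, Assumption 1 gives
$$\mathbb E\Big\|\sum_t\sum_{i\le k_t}\epsilon_{t,i}m_t\Big\|\le C_1\sqrt k\,\|a\|_2 .$$
Divide by $\sqrt k$ and let $k\to\infty$. The central limit theorem and Fatou's lemma give $\mathbb E\|\sum_ta_t\zeta_tm_t\|\le C_1\|a\|_2$ for independent standard Gaussians $\zeta_t$. By Jensen's inequality, replacing each $\zeta_t$ by its sign costs a factor of at most $\sqrt{\pi/2}$. Symmetrization then gives $\mathbb E\|(a\xi)_0\|\le\sqrt{2\pi}\,C_1\|a\|_2$. McDiarmid's inequality, with differences $\sqrt2C_2|a_t|$, completes the proof. ∎

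*Proof of Corollary 3.* Weights with $\|w\|_2>1$ do no better than the unit mass at lag $0$. For any other $w$, we have $1\le\|w\|_2^{-2}\le H$. Let $n$ be the largest dyadic integer not exceeding $\|w\|_2^{-2}$. Then $w\in\mathcal W_m$ for every dyadic $m\le n$. Hence $D(n)\le\Delta_H(w)$ and $n^{-1/2}\le\sqrt2\|w\|_2$, and Theorem 2 applies. ∎

*Proof of Corollary 4.* It suffices to show $\Psi(n)\le D(n)$. Let $r\le n$ be dyadic. If $r<L^2$, then $\|x_0-\bar x_r\|\le\sqrt r\,\sigma(r)\le L\sigma(r)$. Otherwise $r=H(m)$ for the admissible value $m=r/L^2$. Choose $w\in\mathcal W_m$ with $\Delta_r(w)\le D(n)$. By Cauchy–Schwarz,
$$\|x_0-\bar x_r\|\le D(n)+\Big\|\sum_{t<r}w_t(x_t-\bar x_r)\Big\|\le D(n)+\sqrt{r/m}\,\sigma(r)=D(n)+L\sigma(r).\qquad∎$$

*Proof of Proposition 6.* Let $H=H(n)$ and $I=\{r,\dots,7H-1\}$. Apply Proposition 5 to the vectors $u/L$, with failure probability $\delta/(8r)$. Since $r\le H$, on the resulting event
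$$N(a)\le\eta:=CL^6\varepsilon(n)$$
for every $a$ that is a cube, or a product of two cubes, of members of $\mathcal W_n$. Every such $a$ also satisfies $\|a\|_\infty\le L^4/n\le1/(6r)$.

For $u\in\mathcal W_n$, put $d^u=y^u-x$ and $m_u=\max_{s<r}\|d^u_s\|$. On $I$ we have $d^u=\xi$. Splitting the sum at lag $r$ gives, for every such $a$,
$$\|(ad^u)_s\|\le\eta+m_u/6\qquad(s<r).\tag{4}$$

Choose $w\in\mathcal W_n$ with $\Delta_H(w)\le D(n)$, and let $\beta=\eta+3L^5D(n)$. The factorization of $1-w^3$ gives $\|((1-w^3)x)_s\|\le3L^2D(n)$ for $s<4H$. From now on, all sequences are evaluated at a lag $s<r$. For every $v\in\mathcal W_n$,
$$\|(1-w^3)x\|\le3L^5D(n),\qquad\|v^3(1-w^3)x\|\le3L^5D(n).\tag{5}$$

By (1), $d^w=w^3d^w-(1-w^3)x$. Thus $m_w\le\beta+m_w/6$, so $m_w\le6\beta/5$. Writing $y^w=x+d^w$ and using (4) and (5),
$$\operatorname{score}(w)\le3L^5D(n)+2\eta+m_w/3\le3\beta.$$

Let $u$ minimize the score. By (1),
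$$(1-w^3)(1-u^3)y^u=-w^3(1-u^3)y^u,$$
and this has norm at most $\operatorname{score}(u)\le3\beta$. By (5), $(1-u^3)(1-w^3)x$ has norm at most $2\beta$. Subtracting,
$$\|d^u-(u^3+w^3-u^3w^3)d^u\|\le5\beta.$$
Now (4) gives $m_u\le5\beta+3\eta+m_u/2$. Hence $m_u\le16\beta$. ∎

*Proof of Proposition 7.* The contrast $g$ chosen at level $r$ is independent of the samples at lags below $r$. Apply Lemma 1 to the uniform window and, conditionally, to $g$. Each of the bounds
$$\|\bar y_r-\bar x_r\|\le S(r),\qquad\|(g\xi)_0\|\le S(r)$$
fails with probability at most $\delta/(16\log_2^2(2r))$. Include the events of Proposition 6 and sum over dyadic $r$. The total failure probability is at most $\pi^2\delta/48+\delta/4<\delta$. Assume there is no failure. Then $r=1$ is accurate, since $\hat P_1=\bar y_1$. For $r\ge2$, write $S=S(r)$.

Under condition 1, every $g\in\mathcal G_r$ has $\|(gx)_0\|\le S$, because $\sum_tg_t=0$ and $\|g\|_1\le1$. If the test is run, it therefore finds $\|(gy)_0\|\le2S$. So $\hat P_r=\bar y_r$, whose error is at most $2S$.

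Under condition 2, each forecast has error at most $\kappa S$, where $\kappa=2C_0L^6$. If $\hat P_r=\tilde x_0$, we are done. Otherwise the mode is guarded and $\|(gy)_0\|\le2S$. By the choice of $g$,
$$\sigma(r)\le\|(g\tilde x)_0\|+\kappa S\le\|(gx)_0\|+2\kappa S\le(3+2\kappa)S.$$
Since $\Psi(r)\le S$, we obtain
$$\|\bar y_r-x_0\|\le2S+L\sigma(r)+LS\le(2+4L+2L\kappa)S\le KS.\qquad∎$$

### A.1 Uniform Concentration

This section proves Proposition 5. Let $M=3H$, and regard vectors as functions on $G=\mathbb Z/M\mathbb Z$. Triple convolutions of members of $\mathcal B$ do not wrap around. Write $\widehat u(\gamma)=\sum_tu_te^{-2\pi i\gamma t/M}$, so that $\sum_\gamma|\widehat u(\gamma)|^2=M\|u\|_2^2$.

A *coset progression of dimension $d$* is a set $G_0+\{z_0+\sum_{i=1}^dl_iz_i:0\le l_i\le k_i\}$, where $G_0$ is a subgroup. The group $G$ contains at most $M^{2d+2}$ of dimension at most $d$, because it has at most $M$ subgroups and we may take $k_i<M$.

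We use four published results. In the first three, $A\subseteq G$ is nonempty and $k\ge2$.

- **Balog–Szemerédi–Gowers** (Tao and Vu, 2006, Section 2.5). Let $E(A)$ count the solutions of $a_1+a_2=a_3+a_4$ in $A$. If $E(A)\ge|A|^3/k$, then some $A'\subseteq A$ has $|A'|\ge k^{-C}|A|$ and $|A'+A'|\le k^C|A'|$.
- **Plünnecke–Ruzsa** (Tao and Vu, 2006, Section 6.5). If $|A+A|\le k|A|$, then $|3A-2A|\le k^5|A|$.
- **Sanders** (2012, Theorem 1.1). If $|A+A|\le k|A|$, then $2A-2A$ contains a coset progression of dimension at most $C\ln^6(2k)$ and size at least $e^{-C\ln^7(2k)}|A|$.
- **Functional Hoeffding inequality** (Wainwright, 2019, Theorem 3.26). Let $Y=\sup_\alpha\sum_t\phi_{\alpha,t}(Z_t)$, where the $Z_t$ are independent and the range of $\phi_{\alpha,t}$ lies in an interval of length $b_{\alpha,t}$. If $\sum_tb_{\alpha,t}^2\le b^2$ for every $\alpha$, then $\Pr(Y>\mathbb EY+2b\sqrt z)\le e^{-z}$ for all $z>0$.

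The first lemma is a standard multiplicative-weights covering argument; compare Lee (2015).

**Lemma 11.** Let $A\subseteq G$ be nonempty, $\rho\ge1$ and $0<\lambda\le1$. There is a family of at most $\exp(C\lambda^{-2}\ln(4\rho)\ln M)$ functions with the following property. For each complex $u$ supported on $A$ with $\|u\|_1\le1$ and $\|u\|_2^2\le\rho/|A|$, some member $g$ satisfies $\|\widehat u-\widehat g\|_\infty\le\lambda$.

*Proof.* Using the positive and negative parts of the real and imaginary parts, write $u_t=\sum_{k=0}^3i^ku_{t,k}$ with $u_{t,k}\ge0$. Put $m=\frac12\sum_{t,k}u_{t,k}\le1$, and define a probability vector on $A\times\{0,1,2,3\}$ by
$$p(t,k)=\frac{u_{t,k}}2+\frac{1-m}{4|A|}.$$
Then $u_t=2\sum_ki^kp(t,k)$ and $\|p\|_2^2\le\rho/|A|$. By Jensen's inequality, the relative entropy of $p$ with respect to the uniform distribution is at most $\ln(4\rho)$.

Consider the $4M$ test functions $\phi$ given by the real and imaginary parts of $\pm i^ke^{-2\pi i\gamma t/M}$. Let $\eta=\lambda/3$, and start with $q$ uniform. While some test has $p(\phi)-q(\phi)>\eta$, replace $q$ by the distribution proportional to $qe^{\eta\phi}$. By Hoeffding's lemma, this lowers $\mathrm{KL}(p\,\|\,q)$ by
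$$\eta p(\phi)-\ln q(e^{\eta\phi})\ge\eta\big(p(\phi)-q(\phi)\big)-\eta^2/2>\eta^2/2.$$
The process therefore stops within $2\eta^{-2}\ln(4\rho)$ steps. The final $q$ is determined by the list of tests used, which gives the stated count. For $g_t=2\sum_ki^kq(t,k)$, we have $\|\widehat u-\widehat g\|_\infty\le2\sqrt2\eta\le\lambda$. ∎

Applying this lemma directly to $\mathcal B$ would cost a factor $\ln(4M/n)$. To avoid it, we show that a vector with many large Fourier coefficients puts substantial mass on a small set with a short description. For $0<\lambda\le1/2$, write $\ell=\log_2(1/\lambda)$ and $\Lambda(u)=\{\gamma:|\widehat u(\gamma)|\ge\lambda\}$.

**Lemma 12.** There is a family $\mathcal J$ of at most $\exp(C\lambda^{-2}\ell^6\ln M)$ subsets of $G$, each of size at most $ne^{C\ell^7}$, with the following property. If $u\in\mathcal B$ and $|\Lambda(u)|>\lambda^4M/n$, then $\sum_{t\in J}|u_t|\ge\lambda/2$ for some $J\in\mathcal J$.

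*Proof.* Write $\Lambda=\Lambda(u)$. For nonempty $\Gamma\subseteq\Lambda$, let $\mu_\Gamma(\gamma)=\overline{\widehat u(\gamma)}/(|\widehat u(\gamma)|\,|\Gamma|)$ on $\Gamma$, and zero elsewhere. Then $\|\mu_\Gamma\|_1=1$, $\|\mu_\Gamma\|_2^2=1/|\Gamma|$, and
$$\lambda\le\sum_\gamma\mu_\Gamma(\gamma)\widehat u(\gamma)=\sum_tu_t\widehat{\mu_\Gamma}(t)\le\sum_t|u_t|\,|\widehat{\mu_\Gamma}(t)|.\tag{6}$$

We first bound the energy of $\Lambda$, following Shkredov (2008). Two applications of Cauchy–Schwarz to (6) give
$$\lambda^4\le\frac1n\sum_t|\widehat{\mu_\Lambda}(t)|^4\le\frac Mn\cdot\frac{E(\Lambda)}{|\Lambda|^4}.$$
Hence $E(\Lambda)\ge\lambda^8|\Lambda|^3$.

By Balog–Szemerédi–Gowers, some $A\subseteq\Lambda$ has $|A|\ge\lambda^C|\Lambda|$ and $|A+A|\le\lambda^{-C}|A|$. Sanders' theorem gives a coset progression $Q\subseteq2A-2A$ of dimension at most $C\ell^6$ with $|Q|\ge e^{-C\ell^7}|A|$. Plünnecke–Ruzsa gives $|A-Q|\le\lambda^{-C}|A|$. Since $\sum_{z\in A-Q}|A\cap(z+Q)|=|A||Q|$, some set $\Gamma=A\cap(z+Q)$ satisfies
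$$|\Gamma|\ge\lambda^C|Q|\ge e^{-C\ell^7}M/n.$$

Apply Lemma 11 to $\mu_\Gamma$ on the set $z+Q$, with $\rho=\lambda^{-C}$ and accuracy $\lambda/8$. Let $g$ be the approximant, and let $J=\{t:|\widehat g(t)|\ge3\lambda/8\}$.

Outside $J$ we have $|\widehat{\mu_\Gamma}|\le\lambda/2$, and everywhere $|\widehat{\mu_\Gamma}|\le1$. So (6) gives $\sum_{t\in J}|u_t|\ge\lambda/2$. On $J$ we have $|\widehat{\mu_\Gamma}|\ge\lambda/4$, so Parseval's identity gives
$$|J|\le16\lambda^{-2}M/|\Gamma|\le ne^{C\ell^7}.$$
Finally, $z+Q$ has at most $\exp(C\ell^6\ln M)$ possible values. Given $z+Q$, the function $g$ has at most $\exp(C\lambda^{-2}\ell\ln M)$. Let $\mathcal J$ consist of the sets $J$ that arise. ∎

**Lemma 13.** For $0<\lambda\le1/2$, the set $\mathcal B$ can be partitioned into at most $\exp(C\lambda^{-7/2}\ln M)$ classes such that any $w,w'$ in one class satisfy $|\widehat w-\widehat{w'}|\le4\lambda$ at all but $2\lambda^4M/n$ frequencies.

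*Proof.* Given $w$, start with $A=\emptyset$. While $u=w\mathbf 1_{G\setminus A}$ has $|\Lambda(u)|>\lambda^4M/n$, add to $A$ a set supplied by Lemma 12. Here $w\mathbf 1_{G\setminus A}$ denotes the restriction of $w$, which still belongs to $\mathcal B$. Each step lowers $\|u\|_1$ by at least $\lambda/2$, so there are at most $2/\lambda$ steps. The final $A$ has at most $\exp(C\lambda^{-3}\ell^6\ln M)$ possible values, and $|A|\le\rho n$ with $\rho=e^{C\ell^7}$.

Since $\|w\mathbf 1_A\|_2^2\le\rho/|A|$, Lemma 11 gives an approximant $g$ of $w\mathbf 1_A$ with accuracy $\lambda$. Given $A$, it has at most $\exp(C\lambda^{-2}\ell^7\ln M)$ possible values. If $A$ is empty, take $g=0$. Outside $\Lambda(u)$ we have $|\widehat w-\widehat g|\le2\lambda$. Classify $w$ by the pair $(A,g)$, and use $\ell^7\le C\lambda^{-1/2}$. ∎

This entropy grows too quickly for direct chaining. We chain the first-order Taylor approximations of $w^3$ instead, since their increments have size $\lambda^2$.

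*Proof of Proposition 5.* For $j\ge1$, let $\pi_j(w)\in\mathcal B$ be a fixed representative of the class of $w$ at scale $2^{-j}$. Put $\pi_0(w)=0$, and define
$$V_j(w)=3\pi_j(w)^2w-2\pi_j(w)^3.$$
Then $V_0(w)=0$. For large $j$ the exceptional set in Lemma 13 is empty, so $\pi_j(w)\to w$ and $V_j(w)\to w^3$.

Fix $j\ge0$, and write $\lambda=2^{-j}$, $u=\pi_j(w)$ and $v=\pi_{j+1}(w)$. Expanding both sides verifies that
$$a(w):=V_{j+1}(w)-V_j(w)=3(v^2-u^2)(w-v)+(v-u)^2(v+2u).\tag{7}$$
Outside a set of at most $C\lambda^4M/n$ frequencies, both $|\widehat w-\widehat v|$ and $|\widehat v-\widehat u|$ are at most $C\lambda$. There, the transform of $a(w)$ is bounded by $C\lambda^2(|\widehat u|+|\widehat v|)$, and the transforms of $v^2-u^2$ and $(v-u)^2$ are bounded by $C\lambda(|\widehat u|+|\widehat v|)$. On the exceptional set all three are bounded by $C$. Parseval's identity gives
$$\|a(w)\|_2\le\frac{C\lambda^2}{\sqrt n},\qquad\|v^2-u^2\|_2+\|(v-u)^2\|_2\le\frac{C\lambda}{\sqrt n}.\tag{8}$$

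For each pair $(u,v)$ that occurs, let $Y_{u,v}$ be the supremum of $N(a(w))$ over the $w$ with these representatives. By (7),
$$Y_{u,v}\le6N(v^2-u^2)+3N((v-u)^2).$$
Put $\Phi=C_1+C_2\sqrt{\ln(2H/\delta)}$. For a fixed vector $c$, Lemma 1 and a union bound over the $7H$ relevant shifts give, after integrating the tail, $\mathbb EN(c)\le C\Phi\|c\|_2$. By (8),
$$\mathbb EY_{u,v}\le C\lambda\Phi/\sqrt n.$$

The variable $Y_{u,v}$ is a supremum, over $w$, $s$, $f$ and a sign, of the sums $\pm\sum_{t\in I}a(w)_{t-s}\,\xi_t(f)$. By Lemma 1 and (8), the functional Hoeffding inequality applies with $b=CC_2\lambda^2/\sqrt n$.

There are at most $\exp(C\lambda^{-7/2}\ln M)$ pairs $(u,v)$. Take $z=C\lambda^{-7/2}\ln(2H/\delta)$ with $C$ large enough. With probability at least $1-2^{-j-1}\delta$, every pair then satisfies
$$Y_{u,v}\le\mathbb EY_{u,v}+2b\sqrt z\le C(\lambda+\lambda^{1/4})\Phi/\sqrt n.$$
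A union bound over $j$ shows that, with probability at least $1-\delta$, every $w\in\mathcal B$ satisfies
$$N(w^3)\le\sum_{j\ge0}N\big(V_{j+1}(w)-V_j(w)\big)\le\frac{C\Phi}{\sqrt n}\sum_{j\ge0}2^{-j/4}\le\frac{C\Phi}{\sqrt n}.\qquad∎$$

### A.2 Minimax Comparison and Lower Bounds

*Proof of Theorem 9.* We follow the modulus-of-continuity method of Donoho (1994). Let
$$\omega=\max\{\theta_0:\ \theta\in\mathcal K_\tau,\ \|\theta\|_2\le\sqrt\nu/7,\ \|\theta\|_\infty\le1/4\}.$$

We first show $R\ge\omega/2$ by Assouad's argument. Take a maximizer $\theta$ and $\nu$ shattered points. Given signs $\epsilon_1,\dots,\epsilon_\nu$, let $X$ be uniform on these points, and at lag $t$ let point $i$ have label $1$ with probability $1/2+\epsilon_i\theta_t$. Each classifier has risks $1/2+c_h\theta_t$ with $|c_h|\le1$, so the block fits.

The relative entropy between the laws of the data for two sign vectors that differ in one place is at most $22\|\theta\|_2^2/\nu\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under uniform signs, every learner therefore disagrees with the best label at each point with probability at least $1/4$. Each disagreement costs $2\omega/\nu$, so $R\ge\omega/2$.

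If $\omega>1/8$, the claim is trivial because the excess risk is at most one. Assume $\omega\le1/8$. The three convex sets defining $\omega$ contain $0$ in their interiors. The support function of their intersection is thus the infimal convolution of their support functions, and the infimum is attained (Rockafellar, 1970, Corollary 16.4.1). So the unit mass at lag $0$ equals $a+b+c$ for some $a,b,c\in\mathbb R^H$ with
$$\sup_{\theta\in\mathcal K_\tau}\langle a,\theta\rangle+\frac{\sqrt\nu}7\|b\|_2+\frac14\|c\|_1=\omega.$$
The first term is at least $\tau\|a\|_1$, and its finiteness forces $\sum_ta_t=0$. Hence $\sum_tb_t\ge1-4\omega\ge1/2$. The weights $w=b/\sum_tb_t$ satisfy
$$\|w\|_2\le14\omega/\sqrt\nu,\qquad\|w\|_1\le3+2\omega/\tau\le L.$$

For $s<6H$ and $f\in\mathcal F$, the vector $\theta_t=x_{s+t}(f)-x_s(f)$ belongs to $\mathcal K_\tau$, with $\theta_0=0$ and $\|\theta\|_\infty\le1$. Thus $|\langle b,\theta\rangle|=|\langle a+c,\theta\rangle|\le5\omega$, which gives $\Delta_H(w)\le10\omega$. Apply Theorem 8 with this $w$, and use $\omega\le2R$. ∎

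*Proof of Theorem 10.* (a) The null sequence has constant mean $1/2$, and uniform weights meet the requirements. Each alternative has mean $1/2+\theta a_t$ at lag $t$, where $\theta^2=\ln H/(672n)$, $a_0=1$ and $|a_t|\le1$. We construct at least $H^{1/4}$ patterns $a$, each with suitable weights, such that $\|a\|_2^2\le21n$ and $\langle a,a'\rangle\le1$ for distinct patterns.

If $n\le H^{1/3}$, take $a_t=\mathbf 1\{p\mid t\}$ for each prime $p\in[H/(2n),H/n]$, with $w$ uniform on $\{0,p,\dots,(n-1)p\}$. There are enough primes by the prime number theorem. We have $\|a\|_2^2\le14n+1$. Distinct patterns overlap only at lag $0$, because $pp'\ge H^{4/3}/4>T$.

If $n>H^{1/3}$, put $m=3n$ and $p=\lfloor H/m\rfloor$. For $1\le j<m/2$, take
$$a_t=\mathbf 1\{p\mid t\}\cos\frac{2\pi jt}{mp},\qquad w_{kp}=\frac{1+2\cos(2\pi jk/m)}m\quad(0\le k<m),$$
with all other weights zero. Orthogonality of characters gives $\sum_tw_t=1$, $\|w\|_2^2=1/n$ and $\sum_tw_ta_{s+t}=a_s$ for all $s$. Also $\|w\|_1\le\sqrt m\|w\|_2=\sqrt3$. Give the estimator the samples at all lags below $14mp\ge T$, which can only help it. On this range the patterns are orthogonal, with $\|a\|_2^2=21n$.

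In either case, the $\chi^2$ divergence of the uniform mixture of the alternatives from the null satisfies
$$1+\chi^2=\mathbb E_{a,a'}\prod_t(1+4\theta^2a_ta'_t)\le e^{4\theta^2}+H^{-1/4}e^{84\theta^2n}\le e^{1/168}+H^{-1/8}\le2.$$
The total variation distance is therefore at most $1/2$. The current means differ by $\theta$. So under the null or under some alternative, the error is at least $\theta/2\ge\frac1{52}\sqrt{\ln H/n}$ with probability at least $1/4$.

(b) Let $H=p^2$. The first sequence has mean $3/4$ at lags divisible by $p$ and mean $1/4$ elsewhere. Uniform weights on the $p$ multiples of $p$ below $H$ give $B_{\rm all}=O(\sqrt{\ln(T/\delta)/p})$. The second sequence is identical except that its mean at lag $0$ is $1/4$. It is constant on the lags below $p$, so $B_{\rm win}\le S(p)$.

The two laws of the data have total variation distance $1/2$, and the current means differ by $1/2$. On one of the two sequences, the error is at least $1/4$ with probability at least $1/4$. ∎
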